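\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DLPA}{\textsf{DL-PA}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\crk}{\mathrm{cr}}
\newcommand{\MC}{\mathit{MC}}
\newcommand{\SMC}{\mathit{SMC}}
\newcommand{\low}{{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Existential $\mu$-calculus over \DLPA{} programs: model checking a fixed formula is in PSPACE or EXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every fixed formula of the existential modal $\mu$-calculus, model checking on transition systems given by \DLPA{} programs is either in PSPACE or EXPTIME-complete, and that one can decide which case applies. Least and greatest fixpoints may alternate freely, and the systems may have deadlocks. On explicitly given systems the two cases become polylogarithmic space and P-completeness. The reason is structural: either the formula can evaluate monotone circuits, or each of its models with $N$ states receives a homomorphism from a finite model of pathwidth polylogarithmic in $N$. We also show that this bound cannot be replaced by a constant.

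\medskip\noindent
Dynamic Logic of Propositional Assignments. Modal $\mu$-calculus. Symbolic model checking. Dichotomy. Pathwidth.
\end{abstract}

\section{Introduction}

Balbiani \emph{et al.}~\cite{BHST} show that model checking for Dynamic Logic of Propositional Assignments (\DLPA) is PSPACE-complete. They thereby correct~\cite{BHT}, where a \DLPA{} formula was believed to describe the winner of the EXPTIME-complete game Peek~\cite{SC}. The mistake came to light because a similar formula of CTL would have had the same power on symbolic models.

\medskip

Behind this episode lies a general question: which fixed properties of symbolic systems can be checked in polynomial space, and which ones are as hard as Peek? Results about whole logics do not answer it. On symbolic systems CTL$^*$ is PSPACE-complete and the $\mu$-calculus is EXPTIME-complete~\cite{KVW}, but an individual formula may look like a game and still be easy.

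We answer the question for the existential $\mu$-calculus, that is, for formulas without boxes. By negation the answer transfers to the universal $\mu$-calculus, whose properties can be verified on abstractions of a system~\cite{HKM}. A box over a fixed number of deterministic moves is a conjunction of diamonds, so the fragment is able to express that a player wins a game. For a fixed existential formula, on finite systems that may have deadlocks, we obtain the following.\footnote{The results are unconditional. Of course the complexity classes in the first two items differ only if PSPACE $\neq$ EXPTIME. All constants and exponents depend on the formula.}
\begin{itemize}
\item If the formula admits a finite device that we call a \emph{gate}, then Peek reduces to its symbolic model checking problem, which is EXPTIME-complete.
\item If it admits no gate, then every model with $N$ states receives a homomorphism from a finite model of pathwidth $(\log N)^{O(1)}$. The symbolic problem is then in PSPACE.
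\item The symbolic problem is PSPACE-hard unless the formula is equivalent to one without fixpoints.
\item The existence of a gate is decidable.
\item Some formula without a gate needs pathwidth $\Omega(\log N)$.
\end{itemize}

The closest earlier work is due to Lutz and Sabellek~\cite{LS}. They prove that every ontology-mediated query based on the description logic $\mathcal{EL}$ is in AC$^0$, NL-complete or P-complete, and that the P-complete case is the case of unbounded pathwidth. Their atomic queries correspond to existential formulas with least fixpoints only. We take from them the idea of opposing small pathwidth to the simulation of circuits. Their criterion does not survive greatest fixpoints, as Section~\ref{sec:issue} and Proposition~\ref{prop:log} show. A dichotomy of a similar kind for circuits over finite semirings is proved in~\cite{GHKL}.

\section{Two logics}

We use \DLPA{} to describe systems and the $\mu$-calculus to describe their properties.

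\subsection{Dynamic logic of propositional assignments}

Programs of \DLPA{} are built from the assignments $+p$ and $-p$ and from tests by sequential composition, choice and the Kleene star. Tests may themselves contain programs. A program over $k$ variables denotes a binary relation on the $2^k$ valuations. Given a program and two valuations, membership in this relation is decidable in polynomial space; this is the function $REL$ of~\cite{BHST}.

A program is \emph{simple} if it has no star and its tests are Boolean formulas. Any relation given by a Boolean circuit can be described by a simple program of polynomial size with auxiliary variables. The program guesses the next state and the values of the circuit's nodes, tests them, copies the next state onto the current one, and resets the auxiliary variables to false.

\subsection{Existential $\mu$-calculus}

\paragraph{Syntax}
Fix a finite set of actions. \emph{Existential formulas} are the closed formulas of the grammar
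\[
\varphi ::= \top \mid \bot \mid X \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \dia a\varphi \mid \mu X.\varphi \mid \nu X.\varphi .
\]

\paragraph{Semantics}
A \emph{system} is a finite directed graph with edges labelled by actions and with an initial state. It is a \emph{model} of $\varphi$ if its initial state satisfies $\varphi$. We write $H\to K$ if there is a homomorphism from $H$ to $K$, that is, a map preserving labelled edges and the initial state.

We use the standard game semantics~\cite{EJ,KVW,Wilke}. From $\varphi$ one computes a finite set $Q$ and a positive Boolean formula $\delta_0$ over $Q$. Each $q\in Q$ comes with an action $a(q)$, a priority $\Omega(q)$ in a finite set $\mathit{Pri}=\{0,1,\dots\}$, and a positive Boolean formula $\delta(q)$ over $Q$. The game on a system with initial state $s_0$ is as follows.
\begin{itemize}
\item Eve chooses a set $Y\subseteq Q$ satisfying $\delta_0$, Adam chooses $q\in Y$, and the play starts at $(s_0,q)$.
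\item At $(s,q)$, Eve chooses an $a(q)$-successor $s'$ of $s$ and a set $Y$ satisfying $\delta(q)$. Adam chooses $q'\in Y$, and the play moves to $(s',q')$.
\end{itemize}
A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. The system is a model iff Eve has a winning strategy, and then she has a positional one. In particular, truth is invariant under bisimulation and preserved by homomorphisms.

Propositions and their negations add nothing to the problem. One writes the label of each state on its incoming edges and lets the elements of $Q$ remember the last label read. This gives one formula of our kind for each label of the initial state.

\subsection{Connection}

Each existential formula $\varphi$ defines two decision problems.

\begin{itemize}
\item Explicit model checking, $\MC(\varphi)$:
\begin{description}
\item[input:] a system $K$,
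\item[output:] \emph{yes} if $K\models\varphi$, \emph{no} otherwise.
\end{description}
\item Symbolic model checking, $\SMC(\varphi)$:
\begin{description}
\item[input:] a \DLPA{} program for each action, and an initial valuation,
\item[output:] \emph{yes} if the system that they define on the valuations is a model of $\varphi$, \emph{no} otherwise.
\end{description}
\end{itemize}
Since $\varphi$ is fixed, fixpoint iteration puts the first problem in P and the second in EXPTIME.

We call $\varphi$ \emph{bounded} if it is equivalent to a formula of basic modal logic. We call it \emph{wild} if it has a gate in the sense of Section~\ref{sec:gates}, and \emph{tame} otherwise.

\begin{theorem}\label{thm:main}
Every existential formula $\varphi$ falls under exactly one of the following cases, and one can decide which.
\begin{enumerate}
\item $\varphi$ is bounded. Then it is tame, $\MC(\varphi)$ is first-order definable, and $\SMC(\varphi)$ is in PSPACE, and in NP for simple programs.
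\item $\varphi$ is tame and not bounded. Then $\MC(\varphi)$ is NL-hard and in polylogarithmic space, and $\SMC(\varphi)$ is PSPACE-complete.
\item $\varphi$ is wild. Then $\MC(\varphi)$ is P-complete and $\SMC(\varphi)$ is EXPTIME-complete.
\end{enumerate}
The lower bounds for $\SMC(\varphi)$ already hold for simple programs.
\end{theorem}

The theorem will follow from Propositions~\ref{prop:hard}--\ref{prop:bounded}. Since \DLPA{} model checking is PSPACE-complete, we obtain:

\begin{corollary}
Suppose that PSPACE $\neq$ EXPTIME and that $\varphi$ is existential. Then $\SMC(\varphi)$ reduces in polynomial time to \DLPA{} model checking iff $\varphi$ is tame.
\end{corollary}

\section{Issue with tree models}\label{sec:issue}

When there are only least fixpoints, every model receives a homomorphism from a finite tree model, and the complexity is governed by the branching of these trees~\cite{LS}. Two formulas show what changes with greatest fixpoints:
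\begin{align*}
\theta_1&=\nu X.\mu Y.\big((\dia lX\wedge\dia rX)\vee\dia lY\vee\dia rY\big),\\
\theta_2&=\mu Y.\big(\dia lY\vee\dia rY\vee\nu X.(\dia lX\wedge\dia rX)\big).
\end{align*}
Every tree model of $\theta_1$ keeps branching forever. Yet on a finite system, $\theta_1$ only says that some reachable state has an $l$-successor and an $r$-successor in its own strongly connected component (SCC). So the small witnesses that we look for have to use the cycles of the system.

The formula $\theta_2$ holds as soon as it holds at one reachable state. No device can therefore compute the conjunction of two of its truth values. Yet it is as hard as Peek. We shall see that the circuits proving this need an edge from their inputs back to their output.

\section{On the formulas that encode Peek}\label{sec:gates}

\subsection{Gates}

A \emph{frame} is a system with a distinguished state $\star$ that has no outgoing edges. Homomorphisms and bisimulations of frames relate $\star$ to $\star$ only. A \emph{wire} is a frame whose initial state, its \emph{root}, differs from $\star$ and has no incoming edges. For a frame $I$ and a wire $W$, let $I[W]$ be their disjoint union in which the two states $\star$ and the root of $W$ are identified. Its initial state is that of $I$.

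A \emph{gadget} of arity $m$ is a wire $G$ with $m$ sets $J_1,\dots,J_m$ of \emph{input states} other than $\star$. The wire $G(W_1,\dots,W_m)$ is the disjoint union of $G$ and the $W_i$, with all states $\star$ identified, in which every state of $J_i$ receives a copy of each edge leaving the root of $W_i$. Its root is that of $G$. The \emph{join} $W_1\vee\dots\vee W_m$ identifies the roots of the $W_i$ and identifies their states $\star$. The empty join has no edges.

Consider a frame $I$, a unary gadget $E$, a binary gadget $G$ whose root is not an input state, and wires $T$ and $F$. A closed term $t$ over $1,0,\wedge,\vee$ yields a wire $\hat t$: read these symbols as $T$, $F$, $G$ and the join. The tuple $(I,E,G,T,F)$ is a \emph{gate} for $\varphi$ if, for all $t$,
\[
I[E(\hat t\,)]\models\varphi \quad\text{iff}\quad t \text{ evaluates to } 1 .
\]

Here is a gate for $\theta_2$. The frame $I$ is the single state $\star$, and $E$ returns its argument. The wire $F$ has no edges, and $T$ has an $l$-edge and an $r$-edge from its root to $\star$. The root of $G$ has an $r$-edge to $\star$ and an $l$-edge to a further state, whose $l$-successor and $r$-successor are the two input states.

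\begin{proposition}\label{prop:hard}
If $\varphi$ is wild, then $\MC(\varphi)$ is P-hard and $\SMC(\varphi)$ is EXPTIME-hard for simple programs.
\end{proposition}

\begin{proof}
Take a monotone circuit of fan-in two. Give each constant a copy of $T$ or $F$ and each other node a copy of $G$. A conjunction feeds one argument to $J_1$ and the other to $J_2$. A disjunction feeds both arguments to both sets. Apply $E$ to the output and close the result with $I$.

This system is bisimilar to $I[E(\hat t\,)]$, where $t$ is the unfolded circuit with every $u\vee v$ rewritten as $(u\vee v)\wedge(u\vee v)$. So it is a model iff the circuit is true. The root of $G$ is not an input state, hence the edges leaving a copy can be read off from its node and the arguments of that node. The construction therefore takes logarithmic space, and monotone circuit value is P-complete~\cite{Gold}.

An instance of Peek with $k$ variables has $2^{k+1}$ positions. If the existential player can force the goal, then she can do so within that many moves. Her winning is thus the value of a monotone circuit whose nodes record a position and a number of remaining moves. After splitting the nodes into binary ones, they have names of polynomial length, and their types and arguments are computable in polynomial time. The edge relations of the system above are then given by circuits of polynomial size, and hence by simple programs.
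\end{proof}

\subsection{Profiles}

We summarize a wire by what Eve can guarantee on arrival at $\star$, in the manner of~\cite{Wal,Obd}. Let $q\in Q$, $p\in \mathit{Pri}$ and $\Pi\subseteq Q\times \mathit{Pri}$. Play on a wire $W$ from $(\mathit{root},q)$ and keep a record, initially $p$. On leaving a position $(s,q')$, replace the record by its maximum with $\Omega(q')$. If the play arrives at $(\star,q')$ with record $p'$, then it stops, and Eve wins iff $(q',p')\in\Pi$. Other plays are judged as usual.

The \emph{profile} $\prof(W)$ is the set of triples $(q,p,\Pi)$ for which Eve wins this game. Let $d$ be the number of all triples, and let $c=4^d$ be the number of pairs of sets of triples. Both depend on $\varphi$ only.

\begin{lemma}\label{lem:prof}
\begin{enumerate}
\item Bisimilar wires have the same profile, and $W\to W'$ implies $\prof(W)\subseteq\prof(W')$.
\item The profile of a join is the union of the profiles. For a fixed gadget $G$, the profile of $G(W_1,\dots,W_m)$ is a monotone function of the profiles of the $W_i$.
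\item If $I[W]\models\varphi$ and $\prof(W)\subseteq\prof(W')$, then $I[W']\models\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item and the statement on joins are immediate. In $G(W_1,\dots,W_m)$, a play that takes an edge copied from $W_i$ stays in $W_i$ until it stops. These edges can thus be replaced by a rule: at $(s,q)$ with $s\in J_i$ and record $p$, Eve may win at once if $(q,p,\Pi)\in\prof(W_i)$. This proves the second item.

For the third, let $z$ be the identified state and $\sigma$ a positional winning strategy on $I[W]$. Suppose that $(z,q)$ occurs in a play of $\sigma$. Let $\Pi_q$ contain $(q',p')$ if some play of $\sigma$ from $(z,q)$ first returns to $z$ in the position $(z,q')$, with $p'$ the largest priority of the positions left on the way. Then $\sigma$ shows that $(q,0,\Pi_q)\in\prof(W)\subseteq\prof(W')$.

On $I[W']$, Eve follows $\sigma$ until she first reaches $z$. At each visit to $(z,q)$ she starts her strategy for $(q,0,\Pi_q)$. She wins the plays that visit $z$ finitely often. Any other play yields a sequence of pairs $(q_i,p_i)$ that is also produced by a play of $\sigma$. So $\limsup p_i$ is even and she wins again.
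\end{proof}

\begin{proposition}\label{prop:dec}
It is decidable whether an existential formula is wild.
\end{proposition}

\begin{proof}
The \emph{table} of a gadget is the function on profiles given by Lemma~\ref{lem:prof}. The table of a frame $I$ is the set of profiles of the wires $W$ with $I[W]\models\varphi$. Whether a tuple is a gate depends only on its tables and on the profiles of $T$ and $F$. It is decided by computing the finite set of pairs (value of $t$, profile of $\hat t$). So it suffices to list the profiles and tables that occur.

Regard $\star$ and the sets $J_i$ as propositions. Fix a triple and the profiles of the arguments. Membership of the triple in the resulting profile is decided by a parity game on the gadget, with finitely many control states and local rules. It is therefore defined by a computable formula of the full $\mu$-calculus~\cite{Wilke}. Wires are the case of arity zero. The same applies to the property $I[W]\models\varphi$ of a frame $I$, for fixed $W$.

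Having a given profile or table is thus expressed by a Boolean combination of such formulas, together with the conditions on the marks of the root. Satisfiability for the $\mu$-calculus is decidable, and satisfiable formulas have finite models~\cite{SE}. From a finite model we get the required object by deleting the edges leaving $\star$-states, merging these states and, for wires and gadgets, taking a fresh copy of the root.
\end{proof}

\section{A polynomial space procedure for tame formulas}

Our aim in this section is the following upper bound.

\begin{proposition}\label{prop:upper}
If $\varphi$ is tame, then $\MC(\varphi)$ is in polylogarithmic space and $\SMC(\varphi)$ is in PSPACE.
\end{proposition}

It rests on a structure theorem. The pathwidth of a system is that of its underlying undirected graph.

\begin{theorem}\label{thm:width}
Let $\varphi$ be a tame existential formula and $K$ a model with $N\ge2$ states. There is a finite model $H\to K$ of pathwidth $O((\log N)^{4c+2})$.
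\end{theorem}

We first show that tameness allows us to remove branching from any tree-shaped part of a model. We use this once to reduce the nesting of cycles, and a second time to reduce the pathwidth.

\subsection{Thinning}

Let $A$ be a set of nodes of a rooted tree. It \emph{contains a binary tree of height $h$} if some subset of $A$, ordered by ancestry, is isomorphic to the complete binary tree of height $h$. The \emph{Strahler number} of a tree is the largest such $h$ for its set of nodes. A \emph{fork} $(y;y_1,y_2)$ consists of a node $y$ and two incomparable proper descendants of $y$.

\begin{claim}\label{cl:fork}
If $A$ is coloured with $m$ colours and has no monochromatic fork, then $A$ contains no binary tree of height $m$.
\end{claim}

\begin{proof}
One of the two halves of a binary tree in $A$ avoids the colour of its root. By induction, a binary tree of height $h$ uses at least $h+1$ colours.
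\end{proof}

A \emph{layout} of a system $K$ is a finite rooted tree $\mathcal T$ with a partition $(S_t)_{t\in\mathcal T}$ of the states, such that:
\begin{itemize}
\item the initial state lies in the part of the root;
\item every edge from $S_t$ ends in $S_t$, in the part of an ancestor of $t$, or in the part of a child of $t$;
\item for each non-root node $t$, all edges from its parent's part into $S_t$ leave a single state $e_t$.
\end{itemize}

A \emph{selection} is a finite rooted tree $R$ with a map $\pi:R\to\mathcal T$ that preserves the root and the child relation. A selection may thus omit subtrees of $\mathcal T$ and repeat others. It defines a system $K_R$ with states $(y,s)$, for $y\in R$ and $s\in S_{\pi(y)}$. There is an $a$-edge from $(y,s)$ to $(y',s')$ if $K$ has one from $s$ to $s'$ and $y'$ is $y$, an ancestor of $y$, or a child of $y$. Then $K_R\to K$, and $R$ is a layout of $K_R$. We write $e_y$ for its entry states and $R_y$ for the subtree at $y$.

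Let $x$ be a non-root node. A node $y\in R_x$ is \emph{$x$-clean} if no edge of $K_R$ leads from a part in $R_y$ to the part of a proper ancestor of $y$ in $R_x$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\varphi$ be tame and $K$ a model with a layout. There is a selection $R$ with $K_R\models\varphi$ such that:
\begin{enumerate}
\item[(a)] each node has at most $d$ children with the same image under $\pi$;
\item[(b)] for each non-root $x$, the set of $x$-clean nodes contains no binary tree of height $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{morphism} of trees over $\mathcal T$ preserves the root, the child relation and $\pi$. A morphism $R\to R'$ of selections induces a homomorphism $K_R\to K_{R'}$. Call two trees equivalent if each has a morphism to the other. By induction on the height of $\mathcal T$, there are finitely many equivalence classes. The selection $\mathcal T$ itself gives a model. Choose a class that is minimal for morphisms among those giving models, and choose $R$ in it with as few nodes as possible. Every endomorphism of $R$ is then an automorphism.

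\medskip\noindent\textbf{Lowering a subtree.}
For a non-root $y$, let $\low y$ be a finite set of representatives of the trees $B$ with root over $\pi(y)$ such that $B\to R_y$ but $R_y\not\to B$. Let $R[\low y]$ result from $R$ by replacing $R_y$ with all these trees, side by side. (Compare the gaps in the homomorphism order~\cite{NT}.) There is a morphism $g:R[\low y]\to R$ that is the identity on the unchanged nodes.

There is no morphism $f$ in the other direction. Otherwise $gf$ is an automorphism, and after composing $f$ with a power of $gf$ we may assume that $gf$ is the identity. Then $f(y)$ is the root of some $B\in\low y$, and $R_y\to B$, a contradiction. Two facts follow.
\begin{itemize}
\item[(i)] $K_{R[\low y]}$ is not a model, by the minimality of $R$.
\item[(ii)] If $y_1$ is a proper descendant of $y$, then $R_y[\low y_1]$ is equivalent to a member of $\low y$. Indeed, a morphism $R_y\to R_y[\low y_1]$ would extend to a morphism $R\to R[\low y_1]$.
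\end{itemize}

\noindent\textbf{Wires.}
Fix a non-root $x$ and let $z=e_x$. Redirect all edges of $K_R$ that end in $z$ to a new state $\star$. With root $z$, this gives a wire $K^\circ$. Let $I$ be the frame consisting of $\star$ and the states of $K^\circ$ reachable from the initial state of $K_R$; if that initial state is $z$, let $I$ be $\star$ alone. Then $K_R$ is bisimilar to $I[K^\circ]$. The parts of $R_x$ are entered only from $z$, so $I$ does not meet them.

For an $x$-clean $y$, let $T_y$ be the wire obtained from $K^\circ$ by taking a new root that carries exactly the edges from $e_y$ into the part of $y$. Every state reachable from this root lies in a part of $R_y$ or outside the parts of $R_x$, and from outside one cannot re-enter the parts of $R_x$.

Any $B\in\low y$, put in the place of $R_y$, gives a wire in the same way. Its root is $x$-clean as well, because $B\to R_y$. Let $F_y$ be the join of these wires. Then $\prof(F_y)\subseteq\prof(T_y)$. Give $y$ the colour $(\prof(T_y),\prof(F_y))$. There are at most $c$ colours.

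\medskip\noindent\textbf{Proof of (b).}
Suppose that $(y;y_1,y_2)$ is a monochromatic fork of $x$-clean nodes. Let $G$ be $T_y$ without the parts of $R_{y_1}$ and $R_{y_2}$, with input states $e_{y_1}$ and $e_{y_2}$. These differ from its root. Let $E$ be $K^\circ$ without the parts of $R_y$, with input state $e_y$. Put $T=T_y$ and $F=F_y$.

By cleanliness, $G(T_{y_1},T_{y_2})$ is bisimilar to $T$. Similarly, $G(F_{y_1},T_{y_2})$ is bisimilar to the wire of $R_y[\low y_1]$, and $G(T_{y_1},F_{y_2})$ to that of $R_y[\low y_2]$. By (ii), the equality of colours and Lemma~\ref{lem:prof},
\[
\prof(G(T,T))=\prof(T),\qquad \prof(G(F,T))\cup\prof(G(T,F))\subseteq\prof(F).
\]
By induction on terms, $\prof(\hat t\,)=\prof(T)$ if $t$ is true, and $\prof(\hat t\,)\subseteq\prof(F)$ if $t$ is false. Now $I[E(T)]$ is bisimilar to $K_R$, which is a model. And $I[E(F)]$ is bisimilar to $K_{R[\low y]}$, which by (i) is not. So $(I,E,G,T,F)$ is a gate, against tameness. Claim~\ref{cl:fork} gives (b).

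\medskip\noindent\textbf{Proof of (a).}
Siblings $x_1,\dots,x_m$ with the same image share their entry state $z$. The wire $K^\circ$ is bisimilar to a unary gadget applied to $T_{x_1}\vee\dots\vee T_{x_m}$. The profile of this join is a union, so at most $d$ of its members already produce it. Deleting the other subtrees leaves a selection $R'\to R$ that gives a model. By minimality, $R'$ is equivalent to $R$. It cannot have fewer nodes, so $m\le d$.
\end{proof}

\subsection{Divide and conquer}

The \emph{cycle rank}~\cite{Eggan} $\crk(K)$ of an acyclic graph is $0$. Otherwise it is the maximum of $1+\min_{v\in Z}\crk(Z-v)$ over the SCCs $Z$ that contain an edge. It does not increase when we pass to a subgraph, and deleting a state lowers it by at most one.

We maintain a set $X$ of states whose removal leaves small cycle rank, and we halve it repeatedly. To do so we unfold the model so that it remembers which elements of $X$ it has visited. After thinning, only polynomially many sequences of distinct elements remain, and a random sample hits them all, as in~\cite{UY}.

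\begin{lemma}\label{lem:half}
Let $\varphi$ be tame and $K$ a model. Let $X$ be a set of $N\ge4$ states that contains the initial state. There are a model $K'\to K$ and a set $X'$ of states of $K'$ containing its initial state such that
\[
|X'|\le N/2\qquad\text{and}\qquad \crk(K'-X')\le\crk(K-X)+O(\log N).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor 8c\ln(2dN^2)\rfloor+1$. Let $\mathcal T$ be the tree of sequences of at most $n+1$ distinct elements of $X$, ordered by extension. We also use a sequence to denote its set of elements.

Define a system $L$ with states $(\varepsilon,s)$ for $s\in X$, and $(t,s)$ for nonempty $t\in\mathcal T$ and every state $s$ of $K$. When $|t|=n+1$ and $s\in X\setminus t$, the notation $(t,s)$ is only another name for $(\varepsilon,s)$. Each $a$-edge from $s$ to $s'$ in $K$ gives an $a$-edge from every state $(t,s)$ of $L$
\[
\text{to }(ts,s')\text{ if }s\in X\setminus t,\qquad\text{and to }(t,s')\text{ otherwise.}
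\]
The initial state is $(\varepsilon,s_0)$. Projection to the second component is a bisimulation, so $L\models\varphi$ and $L\to K$.

The first component defines a layout of $L$, with $e_{tv}=(t,v)$. The only edges that lead to the part of a proper ancestor go from depth $n$ or $n+1$ to the root part. The root part has no internal edges.

Take the selection $R$ of Lemma~\ref{lem:thin}. Each node has at most $dN$ children. If $x$ is a child of the root, then all nodes of $R_x$ are $x$-clean, so $R_x$ has Strahler number less than $c$. A node has at most one child whose subtree has the same Strahler number as its own. A downward path from $x$ of given length is therefore specified by at most $c-1$ steps at which this number drops.

There are no nodes at depth $n$ unless $n\le N$. Their number is thus at most
\[
dN\,(ndN+1)^{c-1}\le(2dN^2)^c .
\]
Each of them lies over a sequence of $n$ distinct elements of $X$. A sample of $\lfloor N/4\rfloor\ge N/8$ independent uniform elements of $X$ misses a given such sequence with probability at most $e^{-n/8}<(2dN^2)^{-c}$. Hence some set $D\subseteq X$ with $|D|\le N/4$ meets all of them.

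For each $v\in D$, merge all states of $L_R$ that lie over $v$. Call the result $K'$. Then $L_R\to K'\to K$, so $K'$ is a model. Let $X'$ consist of the merged states and the initial state. Its size is at most $N/4+1\le N/2$.

The graph $K'-X'$ is a subgraph of $L_R$ with no state over $D$. A cycle of $L_R$ that is not contained in a single part passes through the root part and descends to a node of depth $n$. On the way it visits entry states lying over all $n$ elements of that node's sequence, one of which is in $D$. So every cycle of $K'-X'$ stays in a single part, say over $t$.

Such a cycle avoids the states over $X\setminus t$, since these have no outgoing edges inside the part. After deleting these states and the at most $n+1$ states over $t$, what remains of the part is a copy of $K-X$. Hence $\crk(K'-X')\le\crk(K-X)+n+1$.
\end{proof}

Start with $X$ the set of all $N$ states, and apply Lemma~\ref{lem:half} until fewer than four states are left in $X$. This takes $O(\log N)$ rounds and gives:

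\begin{claim}\label{cl:rank}
If $\varphi$ is tame, then every model $K$ with $N\ge 2$ states receives a homomorphism from a finite model of cycle rank $O(\log^2N)$.
\end{claim}

\subsection{From cycle rank to pathwidth}

Thinning bounds the branching at each level of nested cycles. Simply multiplying these bounds would give an estimate exponential in the cycle rank. The next proof compares the levels with each other and obtains a polynomial one.

\begin{lemma}\label{lem:pw}
Let $\varphi$ be tame and $K$ a model of cycle rank at most $\rho$. There is a finite model $H\to K$ of pathwidth $O((\rho+2)^{2c+1})$.
\end{lemma}

\begin{proof}
\textbf{A tree with back edges.}
We unfold $K$ into a tree with back edges; compare~\cite{BG}. Call \emph{loops} the SCCs of $K$ that contain an edge. In each loop $Z$ choose a \emph{pivot} $v$ whose deletion lowers the cycle rank, and recursively add the loops of $Z-v$. The loops containing a given state form a chain of length at most $\rho$. A state is the pivot of at most one loop. Every strongly connected set with an edge contains the pivot of the smallest loop that includes it.

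The nodes of our tree are sequences of states that form paths from the initial state. A prefix $u$ of $y$, possibly $y$ itself, is \emph{open in $y$} if $u$ ends in the pivot of a loop and the rest of $y$ stays in that loop. Start with the path $(s_0)$. Let $y$ be a node ending in $s$, and consider an $a$-edge from $s$ to $s'$. If a prefix open in $y$ ends in $s'$, add an $a$-edge from $y$ to that prefix. Otherwise add an $a$-edge from $y$ to the child $ys'$.

By construction, the prefixes open in a node end in distinct states, so there are at most $\rho$ of them. The tree is finite. Indeed, the states visited infinitely often on an infinite branch would form a strongly connected set. Two late visits to the pivot of its smallest loop would give two open prefixes with the same last state.

The resulting system is bisimilar to $K$ and maps to it. Its tree is a layout with singleton parts. Let $R$ be the selection given by Lemma~\ref{lem:thin}, and let $H$ be the corresponding model. The notion of open prefix carries over to $R$.

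\medskip\noindent\textbf{Levels.}
List the proper prefixes open in $y$ by increasing length, and let $\ell(y)\le\rho$ be their number. Their loops decrease along the list, since a smaller loop does not contain the pivot of a larger one. Hence the list of a child of $y$ is an initial segment of the list of $y$ followed by $y$.

Suppose that $x$ is not the root, that $y\in R_x$, and that $\ell(y)$ is the least level on the path from $x$ to $y$. The first $\ell(y)$ entries of the list do not change along this path. So all proper prefixes open in $y$ are proper ancestors of $x$. An edge from $R_y$ to a proper ancestor of $y$ ends in such a prefix. Thus $y$ is $x$-clean.

For a non-root $y$ and $0\le j\le\rho$, define
\[
V_j(y)=\{u\in R_y:\ \ell(u)\le j\text{ and }\ell(u)\text{ is the least level on the path from }y\text{ to }u\}.
\]
This set consists of $y$-clean nodes, so it contains no binary tree of height $c$.

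\medskip\noindent\textbf{The Strahler number of $R$.}
Let $B_{2m+1}$ be the complete binary tree of height $m$, and let $B_{2m}$ be the same order without its root. So $B_0$ is empty, and $B_{2m+2}$ consists of two incomparable copies of $B_{2m+1}$. Let $h_j(y)$ be the largest $i$ such that $V_j(y)$ contains a copy of $B_i$. Colour $y$ by the sequence $(h_0(y),\dots,h_\rho(y))$. This sequence is nondecreasing with values in $\{0,\dots,2c\}$, so there are at most $(\rho+2)^{2c}$ colours.

Suppose that $(y;y_1,y_2)$ is a monochromatic fork of non-root nodes. Let $j$ be the least level on the two paths from $y$ to $y_1$ and to $y_2$, endpoints included. Say that it is attained at a node $u$ of the first path. Then $V_j(y)$ contains $u$ and includes both $V_j(y_1)$ and $V_j(y_2)$. Let $i=h_j(y_1)=h_j(y_2)$.
\begin{itemize}
\item If $i$ is odd, then the copies of $B_i$ in $V_j(y_1)$ and $V_j(y_2)$ together form a copy of $B_{i+1}$.
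\item If $i$ is even, then the copy of $B_i$ in $V_j(y_1)$ lies in $R_u$. It does not contain $u$, because each of its nodes is incomparable with another one. Adding $u$ gives a copy of $B_{i+1}$.
\end{itemize}
In both cases $h_j(y)>i$, a contradiction. By Claim~\ref{cl:fork}, the Strahler number $\sigma$ of $R$ is at most $(\rho+2)^{2c}$.

\medskip\noindent\textbf{A path decomposition.}
A tree of Strahler number $\sigma$ has a path decomposition with bags of size at most $\sigma+2$. Indeed, the nodes whose subtrees have Strahler number $\sigma$ form a path. Walk along it, and keep the current node in the bag while treating inductively the subtrees that hang from it.

Now add to each bag the proper prefixes open in its nodes. For each node $u$, the set consisting of $u$ and the nodes in which $u$ is open is connected in $R$. So the bags containing $u$ still form an interval. Every back edge is now covered, and the bags have size at most $(\sigma+2)(\rho+1)$.
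\end{proof}

Theorem~\ref{thm:width} follows from Claim~\ref{cl:rank} and Lemma~\ref{lem:pw}.

\subsection{Description of the algorithm}

The model $H$ may be much larger than $K$, so we never store it. We guess a winning strategy on it, one bag at a time.

A \emph{certificate} for $K$ is a finite directed graph whose vertices are labelled by positions $(s,q)$ of the game on $K$, such that:
\begin{enumerate}
\item[(C1)] for some $Y_0$ satisfying $\delta_0$ and each $q\in Y_0$, some vertex has the label $(s_0,q)$;
\item[(C2)] for each vertex, labelled $(s,q)$, there are an $a(q)$-successor $s'$ of $s$ and a set $Y$ satisfying $\delta(q)$ such that the vertex has a successor labelled $(s',q')$ for each $q'\in Y$;
\item[(C3)] the largest priority on every closed walk is even.
\end{enumerate}

Given a bound $b$, the procedure keeps at most $b$ \emph{active} vertices. It also keeps the set $M$ of triples $(u,v,p)$ such that $u$ and $v$ are active and the edges guessed so far contain a nonempty walk from $u$ to $v$ with largest priority $p$. It guesses $Y_0$ and then repeatedly chooses one of the following instructions.
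\begin{description}
\item[create:] Add an active vertex. Guess its label and the data $s'$, $Y$ of (C2), and check them. Record whether the vertex meets a requirement of (C1).
\item[connect:] Add an edge between two active vertices, possibly equal. Record whether it meets a requirement of (C2). Add its triple to $M$, and close $M$ under the rule that $(u,v,p)$ and $(v,w,p')$ give $(u,w,\max(p,p'))$. Reject if $M$ contains some $(u,u,p)$ with $p$ odd.
\item[forget:] Discard an active vertex whose requirements are all met, together with its triples.
\item[stop:] Accept if no vertex is active and (C1) is met, and reject otherwise.
\end{description}

\subsection{Soundness and completeness}

A walk that uses a new edge splits at the occurrences of this edge into old walks between active vertices. So $M$ is maintained correctly, and a violation of (C3) is detected when its last edge is added. An accepting run therefore builds a certificate. Eve wins on $K$ by following its edges. Indeed, the largest priority seen infinitely often on an infinite walk is the largest priority of some closed walk.

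Conversely, let $H\to K$ be a model of pathwidth $w$. Take the graph of the positions and moves that occur under a positional winning strategy on $H$. Labelled through the homomorphism, it is a certificate. It has a path decomposition with bags of size at most $(w+1)|Q|$. For $b\ge(w+1)|Q|$, the procedure can follow this decomposition and accept.

\subsection{Complexity}

If $K$ has $N$ states, then the procedure stores $O(b\log N+b^2)$ bits, besides the space needed to test an edge of $K$. By Theorem~\ref{thm:width} we may take $b=(\log N)^{O(1)}$. For an explicit system this is nondeterministic polylogarithmic space. For a symbolic system with $k$ variables we have $N=2^k$, so $b$ is polynomial in $k$, and edges are tested in polynomial space by $REL$. Savitch's theorem~\cite{Sav} removes the nondeterminism in both cases. This proves Proposition~\ref{prop:upper}.

\section{Two lower bounds}

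\subsection{Formulas that are not bounded}

\begin{proposition}\label{prop:bounded}
Boundedness is decidable. If an existential formula $\varphi$ is bounded, then the conclusions of case~1 of Theorem~\ref{thm:main} hold. Otherwise $\MC(\varphi)$ is NL-hard and $\SMC(\varphi)$ is PSPACE-hard for simple programs.
\end{proposition}

\begin{proof}
Decidability is a theorem of Otto~\cite{Otto}. Suppose that $\varphi$ is bounded. Its truth depends only on the unfolding up to some fixed depth. So it cannot tell apart the systems of two deep complete $\wedge$-terms with leaves $1$ and with leaves $0$, and it is tame.

Up to homomorphic equivalence there are finitely many trees of a given depth. Hence $\varphi$ says that one of finitely many fixed trees maps into the system. This is first-order. For simple programs it is checked in NP, by guessing the images of the nodes and a run of a program for each edge.

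Suppose now that $\varphi$ is not bounded. We reduce from reachability of a sink $t$ in an acyclic graph $D$ of outdegree at most two. This problem is NL-hard. It is PSPACE-hard when the successors are computed by a circuit, as one sees from configuration graphs with a step counter.

\medskip\noindent\textbf{Case 1: some finite model $K$ receives no homomorphism from a finite tree model.}
Add a self-loop at $t$, and form the product of $K$ and $D$, with the actions taken from $K$. If $t$ is reachable, then the product contains a system bisimilar to $K$, so it is a model. Otherwise its unfolding is a finite tree that maps to $K$, so it is not a model.

\medskip\noindent\textbf{Case 2: every finite model receives a homomorphism from a finite tree model.}
If trees of bounded depth sufficed, then $\varphi$ would be equivalent to a modal formula on finite systems, and so on all systems by the finite model property. Hence some finite tree model $K$ receives no homomorphism from a tree model of depth at most $c$.

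Give $K$ its layout with singleton parts. Take the minimal selection $R$ and the colours from the proof of Lemma~\ref{lem:thin}; their construction does not use tameness. Some branch of $R$ has more than $c$ non-root nodes. All of them are clean for the first one, and two of them have the same colour. As in that proof, we obtain $I$, $E$, $T$, $F$ and a unary gadget $G$, whose root is not an input state, such that
\begin{gather*}
\prof(G(T))=\prof(T),\qquad \prof(G(F))\subseteq\prof(F)\subseteq\prof(T),\\
I[E(T)]\models\varphi,\qquad I[E(F)]\not\models\varphi .
\end{gather*}
Replace $t$ by $T$, the other sinks of $D$ by $F$, and each remaining vertex by a copy of $G$ fed by all its successors. Apply $E$ at the start vertex and close with $I$. The result is a model iff $t$ is reachable.

\medskip

In both cases the edges are determined locally, so the reduction applies to the explicit and to the symbolic problem.
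\end{proof}

\subsection{Constant pathwidth is not enough}

\begin{proposition}\label{prop:log}
The formula
\[
\psi=\nu X.\mu Y.\big(\dia g\top\vee\dia aY\vee(\dia aX\wedge\dia bY)\big)
\]
is tame. For each $h$ it has a model $K_h$ with $O(3^h)$ states such that every finite model $H\to K_h$ has pathwidth at least $h$.
\end{proposition}

\begin{proof}
Call a state a \emph{goal} if it has an outgoing $g$-edge. For a set $A$ of states, call an edge \emph{$A$-usable} if it is an $a$-edge, or a $b$-edge whose source has an $a$-successor in $A$. Call $A$ \emph{safe} if each of its states reaches a goal along $A$-usable edges. Then $\psi$ holds exactly on the largest safe set. That set contains every state that reaches a goal along its usable edges.

\medskip\noindent\textbf{The models.}
Let $L_0$ be a single state, which is both its entry and its exit. The system $L_{i+1}$ has a new entry $u$, a new exit $v$, a $b$-edge from $u$ to $v$, and three copies of $L_i$. It has $a$-edges from $u$ to the first entry, from the first exit to the second entry, from the second exit to the third entry, and from the third exit to $u$. Let $K_h$ be $L_h$, started at its entry, with a $g$-loop at its exit. The set of all its states is safe.

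Let $H\to K_h$ be a finite model, restricted to its largest safe set. We show the following by induction on $i$: a connected component of the part of $H$ over a copy of $L_i$ has pathwidth at least $i$, provided that it contains a state over the entry. The case $i=0$ is trivial.

Take a state over the entry $u$ of a copy of $L_{i+1}$. Its usable path to a goal must cross the $b$-edge from $u$. So it reaches a state over $u$ that has an $a$-successor. The usable path from this successor passes over the three copies of $L_i$ and returns to a state over $u$. Repeating the argument gives an infinite walk, which passes cyclically through four layers: the states over $u$ and those over each of the three copies.

Contract the connected components of each layer. The contracted walk contains a simple cycle. On this cycle lie three components, one over each copy, each containing a state over the entry of that copy. Any two of them are joined by a path that avoids the third. In a path decomposition of width $i$, each of the three fills some bag completely, by the induction hypothesis. The middle one of these three bags would then separate the other two components, which is impossible.

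\medskip\noindent\textbf{Tameness.}
Suppose that $(I,E,G,T,F)$ is a gate. Let $K=I[E(\hat t\,)]$, where $t$ is the complete $\wedge$-term of height $m\ge1$ with all leaves $1$. Let $z$ be the identified state and $A$ the largest safe set. By \emph{leaf $j$} we mean the edges contributed by the $j$-th copy of $T$. Let $K^j$ be $K$ without the other leaves.

If $z\in A$, fix a shortest $A$-usable path $\Lambda$ from $z$ to a goal, followed by a $g$-edge, and count $z$ as an additional goal in each $K^j$. The path has $O(m)$ edges, since it does not return to $z$ before its final edge. If $z\notin A$, let $\Lambda$ be empty. Let $A_j$ be the largest safe set of $K^j$, and let $B=\bigcup_jA_j$. Observe:
\begin{quote}
$(*)$ An edge of $K$ that ends in $B$ belongs to some $K^j$ and ends in $A_j$. For an edge of leaf $i$ one can take $j=i$.
\end{quote}

We claim that $A\subseteq B$. Otherwise let $D$ be a bottom SCC of $A\setminus B$ under the $A$-usable edges. The set $D$ contains neither $z$ nor a goal. By $(*)$, no state of $D$ has an $a$-successor in $B$. So its $a$-successors in $A$ lie in $D$, and the $A$-usable edges from $D$ are $D$-usable.

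One of these edges leaves $D$, and it ends in $B$. Choose $j$ for it by $(*)$. All edges inside $D$ belong to $K^j$. Indeed, they lie on cycles that avoid $z$, so if one of them is in leaf $i$, then $D$ lies inside the $i$-th copy of $T$ and $j=i$. Thus $D\cup A_j$ is safe in $K^j$, a contradiction.

Now keep only the following leaves: those met by $\Lambda$; one leaf $j$ with the initial state in $A_j$; and, for each $b$-edge of $\Lambda$, the leaf $j$ given by $(*)$ for one $a$-edge from its source into $A$. The union of the corresponding sets $A_j$ is safe without the additional goal, because from $z$ one can continue along $\Lambda$. So $\psi$ remains true with only $O(m)$ of the $2^m$ leaves. It stays true when $F$ is put at the other leaves. For large $m$ the resulting term is false, a contradiction.
\end{proof}

A property defined in linear Datalog has witnesses of bounded pathwidth~\cite{Dal}. So $\psi$ is tame but not definable in linear Datalog. For the queries studied in~\cite{LS}, unbounded pathwidth always brings P-hardness.

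\section{Conclusion}

We have classified the fixed formulas of the existential $\mu$-calculus, and by negation those of the universal $\mu$-calculus, according to the cost of checking them on symbolic systems. A formula either has a gate, and then Peek reduces to its model checking problem, or it has witnesses of polylogarithmic pathwidth, and then that problem is in PSPACE. The alternative is decidable.

Our upper bound for explicit systems concerns space only, and we do not know whether $\MC(\varphi)$ is in NC for every tame $\varphi$. The proof also depends on preservation under homomorphisms, so it makes no claim about formulas that mix boxes and diamonds.

\end{document}
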